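# The Minimax Rate of Model-Heterogeneous Federated Learning under Any Restoration Schedule via Telescoping Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-heterogeneous federated learning (MHFL) lets bandwidth-constrained clients train nested sub-models whose density can be restored during training. The existing guarantee for gradual restoration bounds the error by a density penalty averaged over clients and rounds. We show that this guarantee is false as stated, and we determine the correct rate. We propose **FedTMA**, built on *Telescoping Mask-aware Aggregation*, which averages differences between nested sub-model gradients. It needs neither bounded gradients nor a bound on the pruning error. For every schedule of sub-model sizes and client delays, and every profile of how noise and heterogeneity vary with density, FedTMA attains the minimax stationarity error up to a universal constant. The matching lower bound covers all randomized algorithms and all choices of masks. As consequences, we identify when small sub-models give a linear speedup, and we show that periodic restoration can be faster than every monotone schedule by an unbounded factor.

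## 1 Introduction

In MHFL, clients with little bandwidth train masked sub-models of a shared model (Diao et al., 2021; Horváth et al., 2021). Ma et al. (2025) proposed to enlarge these sub-models during training, a mechanism called Gradual Model Restoration (GMR). Their main result, Theorem 5.6, bounds the error of mask-aware aggregation by time-averaged penalties that depend on density and coverage.

This analysis omits one effect: **a sub-model computes its gradient at the pruned point, not at the global model.** Other analyses include the effect and pay for it with an error that does not vanish. None of them says what the best algorithm could do with the same sub-models. We therefore ask: *given the sizes and timing of all sub-models, what is the smallest achievable error, and which aggregation rule attains it?*

We answer with **FedTMA**. Each client evaluates the smaller sub-models nested in its own, using the same samples for all of them. The server combines the results so that the pruning errors cancel.

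**Contributions.**

- We give two-dimensional counterexamples to Theorem 5.6 of Ma et al. (Proposition 3.1).
- We prove a replacement under weaker assumptions and with the same communication. It has no drift term and no pruning term (Theorem 5.4).
- We determine the minimax error, up to a universal constant, for every synchronous or asynchronous schedule (Theorem 5.5).
- We evaluate this rate for gradual restoration, fixed densities, and periodic restoration (Section 6).

## 2 Related Works

**Convergence of sub-model training.** Zhou et al. (2023) allow arbitrary masks and assume bounded gradients. With $C$ clients and minimum coverage $\Gamma$, their IID bound has noise factor $C\sigma^2/\Gamma^2$. It also has a residual proportional to the average of $\delta^2\|W_k\|^2$, where $\delta$ is the relative pruning error. Wu et al. (2024) and Afzal et al. (2026) have a residual of the same form. Deng et al. (2025) prove convergence for a masked surrogate objective, and a residual appears when the result is transferred to the true objective. Shulgin and Richtárik (2023) show that independent subnetwork training has an irreducible bias on quadratics.

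**Multilevel estimation and lower bounds.** Coupled differences come from multilevel Monte Carlo (Giles, 2008), which Hu et al. (2021) apply to SGD. Schaden and Ullmann (2020) optimize the weights of such estimators. Evaluating several widths on one batch comes from slimmable networks (Yu and Huang, 2019).

Our server collects results before each step, as in Tyurin and Richtárik (2023). The closest lower bound is that of Tyurin (2025), whose greedy division of time we follow. It treats full models and zero-respecting algorithms, with identical or unrestricted data. Tyurin (2026) gives lower bounds under similarity for strongly convex problems at high accuracy. Our hard instance adapts the chains of Carmon et al. (2020) and Arjevani et al. (2023). Our duality step follows the hardest-subproblem idea of Donoho (1994).

**Summary.** The MHFL bounds above concern particular algorithms, and the parallel lower bounds concern full models. We give matching bounds for sub-models of varying size.

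## 3 Preliminary: Model-Heterogeneous Federated Learning

There are $C$ clients with differentiable losses $F_i:\mathbb R^N\to\mathbb R$, and $F=\frac1C\sum_iF_i$. A stochastic gradient $\nabla F_i(w,\xi)$ is any unbiased estimator of $\nabla F_i(w)$, with $\xi$ drawn from a fixed distribution for client $i$. We write $\wedge$ and $\vee$ for minimum and maximum. The symbols $\lesssim$ and $\asymp$ hide universal constants.

**Sub-model representation.** Fix a density ladder $0=r_0<r_1<\dots<r_M=1$ and nested binary masks $m_0\le\dots\le m_M$ with $\|m_l\|_0=\lfloor r_lN\rfloor$. The level-$l$ version of a vector field $Z$ is
$$Z^l(w)=m_l\odot Z(m_l\odot w).$$
Thus $Z^0=0$ and $Z^M=Z$. Vectors in $\mathbb R^M$ are given a zeroth entry equal to $0$. The standard basis is $e_1,\dots,e_M$, and $e_0=0$.

**Local jobs and schedules.** A *job* $q$ has a client $i_q$, a level $l_q\ge1$, and a time interval $[s_q,t_q]$ with $0\le s_q<t_q$. A *schedule* $\mathcal S$ is a finite set of jobs.

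At time $s_q$, an algorithm uses its random seed and all finished jobs to choose up to $M$ queries $(w,m)$. Here $m$ is any mask with at most $r_{l_q}N$ ones. The client draws $\mathcal T$ fresh samples. At time $t_q$ it returns $m\odot\nabla F_{i_q}(m\odot w,\xi)$ for every query and sample. After the last job, the algorithm outputs any point $\widehat W$.

A schedule is *synchronous* if each client $i$ has one job, of level $l_{i,k}$, on $[k-1,k]$ for $k=1,\dots,K$. We write $c_{l,k}=|\{i:l_{i,k}\ge l\}|$ and require $c_{M,k}\ge1$. For nested masks, this is the usual condition that every coordinate is covered. A *restoration schedule* is a synchronous schedule in which each $l_{i,k}$ is nondecreasing in $k$.

**MaskFedAvg.** Mask-aware aggregation (MA) runs $\mathcal T$ masked local SGD steps from the pruned global model. It then averages each coordinate over the clients that retain it. Let $\gamma$ be $\mathcal T$ times the local step size. Suppressing constant factors, Theorem 5.6 of Ma et al. bounds $\frac1K\sum_k\mathbb E\|\nabla F(W_k)\|^2$ by
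$$
\frac{F(W_1)}{\gamma K}+\frac1K\sum_{k,g}\frac{|C_g|}{c^*_{g,k}}\Big[L^2\gamma^2f_1^2G^2+\frac{L\gamma f_2^2\sigma^2}{\mathcal Tc^*_{g,k}}+L\gamma f_3^2\zeta^2\Big].\tag{1}
$$
Here $C_g$ is a group of clients sharing a mask, and $c^*_{g,k}$ is the least coverage of that mask. The constants $G,\sigma,\zeta$ bound the gradient, noise and heterogeneity. The nondecreasing functions $f_1,f_2,f_3\le1$ of the group's density scale these bounds after masking.

**Proposition 3.1.** *Bound (1) fails, even for noiseless IID data and smooth nonnegative losses with bounded gradients.*

*Proof.* Take $\mathcal T=1$ and two clients with masks $(1,1)$ and $(1,0)$. Let $\omega(t)=\sqrt{1+t^2}$ and $F_1=F_2=\omega(x-y)+\omega(y-1)$. At $W_1=(\frac13,\frac23)$, the two masked gradients are $(-10^{-1/2},0)$ and $(10^{-1/2},0)$. So MA never moves, and $\|\nabla F(W_k)\|^2=\frac1{10}$. But (1) tends to zero for $\gamma=K^{-1/2}$. ∎

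The factor $\gamma$ in the bias term fails for a separate reason. With the same masks, take $F_1=\omega(x)+\omega(y-1)$ and $F_2=\omega(x)+\omega(y+1)$. Pruning now changes no retained derivative, yet MA stays at $(0,1)$, where $\|\nabla F\|^2=\frac15$.

## 4 FedTMA

We first describe the aggregation rule and then the full procedure.

### 4.1 Telescoping mask-aware aggregation

Given the global model $W$, job $q$ computes
$$\widehat G_q^l=\frac1{\mathcal T}\sum_{\tau=1}^{\mathcal T}m_l\odot\nabla F_{i_q}(m_l\odot W,\xi_{q,\tau}),\qquad l\le l_q.$$
*Weights* on a set $I$ of jobs are vectors $a_q\in\mathbb R^M$, $q\in I$, with $a_{q,l}=0$ for $l>l_q$. They are *telescoping* if $\sum_qa_q=e_M$. The aggregate is
$$\widehat G(a)=\sum_{q\in I}\sum_{l\le l_q} a_{q,l}\widehat G_q^l .$$
Under telescoping weights, each proper sub-model has total weight zero, so its pruning error cancels.

In a synchronous round, the *level-wise* weights are $a_q=\sum_{l\le l_q}(e_l-e_{l-1})/c_{l,k}$. They give
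$$
\widehat G=\sum_{l=1}^M\frac1{c_{l,k}}\sum_{q:\,l_q\ge l}\big(\widehat G_q^l-\widehat G_q^{l-1}\big).\tag{2}
$$
For coordinate-separable sample losses, (2) is MA applied to gradients.

### 4.2 Workflow of FedTMA

Aggregation times $T_0<\dots<T_J$ define the *windows* $I_j=\{q:T_{j-1}\le s_q,\ t_q\le T_j\}$.

> **Algorithm 1: FedTMA**
>
> **Input:** $W_1$, step size $\gamma$, aggregation times, and telescoping weights $a^j$ on each $I_j$.
>
> For $j=1,\dots,J$:
> 1. *Client side.* Each job $q\in I_j$ downloads $m_{l_q}\odot W_j$ and uploads $\sum_la^j_{q,l}\widehat G_q^l$.
> 2. *Server side.* At time $T_j$, set $W_{j+1}=W_j-\gamma\widehat G(a^j)$.
>
> **Output:** a uniformly random one of $W_1,\dots,W_J$.

Jobs that cross an aggregation time are ignored. Each upload is one vector supported on the client's mask, as in MA. If computation is proportional to density and $r_{l+1}\ge2r_l$, the extra passes at most double the client's work.

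## 5 Convergence Analysis

A *profile* is a pseudometric $\mathsf d$ on $\{0,\dots,M\}$ such that $\mathsf d(l,l')\le\mathsf d(k,k')$ whenever $k\le l\le l'\le k'$. Fix two profiles $\sigma(\cdot,\cdot)$ and $\zeta(\cdot,\cdot)$, and constants $L,\Delta>0$.

**Assumption 5.1** (*Smoothness*). $F$ is $L$-smooth and $F(W_1)-\inf F\le\Delta$.

**Assumption 5.2** (*Gradient noise*). The noise $n_i(w,\xi)=\nabla F_i(w,\xi)-\nabla F_i(w)$ satisfies, for all $i,w,l,l'$,
$$\mathbb E\|n_i^l(w,\xi)-n_i^{l'}(w,\xi)\|^2\le\sigma(l,l')^2.$$

**Assumption 5.3** (*Non-IID bias*). The bias $b_i=\nabla F_i-\nabla F$ satisfies, for all $i,w,l,l'$,
$$\|b_i^l(w)-b_i^{l'}(w)\|\le\zeta(l,l').$$

The noise and bias conditions of Ma et al., read as holding at every point, imply the last two assumptions. By the triangle inequality, one may take $\sigma(l,l')=2\sigma f_2(r_{l'})$ and $\zeta(l,l')=2\zeta f_3(r_{l'})$ for $l<l'$. Profiles can also express that a sub-model already captures most of the noise or bias. The parts that level $l$ misses are
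$$\sigma_l=\sigma(l,M),\qquad\zeta_l=\zeta(l,M).$$

The assumptions correspond to two compact convex sets:
$$
\begin{aligned}
\mathcal B&=\Big\{\beta\in(\mathbb R^M)^C:\ \textstyle\sum_i\beta_i=0,\ |\beta_{i,l}-\beta_{i,l'}|\le\zeta(l,l')\ \ \forall i,l,l'\Big\},\\
\mathcal K&=\big\{\Sigma\succeq0:\ (e_l-e_{l'})^\top\Sigma(e_l-e_{l'})\le\sigma(l,l')^2\ \ \forall l,l'\big\}.
\end{aligned}
$$
For weights $a$ and $\boldsymbol\Sigma=(\Sigma_i)\in\mathcal K^C$, put
$$
B(a)=\max_{\beta\in\mathcal B}\sum_q\langle a_q,\beta_{i_q}\rangle,\qquad V_{\boldsymbol\Sigma}(a)=\frac1{\mathcal T}\sum_qa_q^\top\Sigma_{i_q}a_q,\qquad V(a)=\max_{\boldsymbol\Sigma}V_{\boldsymbol\Sigma}(a).
$$
The *risk* of a set of jobs is
$$R(I)=\min\{B(a)^2+V(a):a\text{ telescoping on }I\},$$
with $\min\emptyset=\infty$. This is a convex program whose size does not depend on $N$. Its objective is a squared seminorm, so the minimum is attained whenever the program is feasible.

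**Proof sketch.** For telescoping weights, $B(a)$ and $V(a)$ bound the bias and variance of the aggregate. A descent inequality then gives the upper bounds (Appendix A). For the lower bound, duality turns a window of large risk into a Gaussian estimation problem that its jobs cannot solve. We chain one such problem per window, and use extra coordinates to make the answers depend on the density of the query (Appendix B).

For a synchronous round $k$, define
$$
v_k=\sum_{l=1}^M\frac{\sigma_{l-1}^2-\sigma_l^2}{c_{l,k}},\qquad z_k=\frac1C\sum_i\zeta_{l_{i,k}},\qquad \bar z_k=\sum_{l=1}^{M-1}\Big(1-\frac{c_{l+1,k}}{c_{l,k}}\Big)\zeta_l .
$$

**Theorem 5.4.** *Under Assumptions 5.1–5.3, synchronous FedTMA with rule (2) and $\gamma\le1/L$ satisfies*
$$
\frac1K\sum_{k=1}^K\mathbb E\|\nabla F(W_k)\|^2\le\frac{2\Delta}{\gamma K}+\underbrace{\frac{4L\gamma}{\mathcal TK}\sum_k\mathbb Ev_k}_{\text{variance}}+\underbrace{\frac4K\sum_k\mathbb E\bar z_k^2}_{\text{bias}}.
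$$
*The levels in each round may depend on earlier rounds. Moreover, $z_k\le\bar z_k\le2z_k\big(1+\ln(C/c_{M,k})\big)$.*

**Interpretation.** Rule (2) does not use the profiles, and the theorem covers restoration triggered by a plateau. No term involves $G$ or $\|W_k\|$. Since $v_k\le\sigma_0^2/c_{M,k}$, the variance term is at most a constant times the full-model group's term in (1). It can be smaller by a factor of order $C$ (Section 6.2). For IID data the bias is zero at all densities.

We now turn to optimality. An *instance* consists of masks, an initial point, losses and stochastic gradients satisfying Assumptions 5.1–5.3. The algorithm knows the masks, $W_1$, the schedule and all parameters. Define
$$
\mathfrak M(\mathcal S)=\sup_N\ \inf_{\text{algorithms}}\ \sup_{\text{instances}}\mathbb E\|\nabla F(\widehat W)\|^2,
$$
$$
\mathcal E(\mathcal S)=\min\Big\{L\Delta,\ \min_{J\ge1,\ T_0<\dots<T_J}\frac{L\Delta+\sum_{j=1}^JR(I_j)}J\Big\}.\tag{3}
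$$

**Theorem 5.5.** *There is a universal constant $c>0$ such that, for every ladder, every pair of profiles and every schedule,*
$$c\,\mathcal E(\mathcal S)\le\mathfrak M(\mathcal S)\le2\,\mathcal E(\mathcal S).$$
*The upper bound is attained by FedTMA with $\gamma=1/L$ and the minimizing times and weights, or by $W_1$ if $\mathcal E=L\Delta$. For restoration schedules, the lower bound still holds when every $F_i$ is required to be $L$-smooth.*

**Interpretation.** A schedule is as good as the number of accurate full-gradient estimates that fit into it one after another. Mask rotation, importance-based masks, control variates and staleness weighting can improve the worst case by at most a constant factor. The theorem includes asynchronous schedules, for which Ma et al. give only a preliminary analysis.

A method with $\mathcal T$ sequential local steps is an algorithm for the schedule in which each job is split into $\mathcal T$ one-sample jobs. The lower bound applies to such a method with that schedule.

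## 6 Consequences for Restoration

The proofs for this section are in Appendix C.

### 6.1 Impact of average density

We first take the profiles that correspond to the assumptions of Ma et al.

**Corollary 6.1.** *Let $\sigma(l,l')=\sigma f_2(r_{l'})$ and $\zeta(l,l')=\zeta f_3(r_{l'})$ for $l<l'$, with $\sigma>0$ and $f_2(1)=f_3(1)=1$. For every restoration schedule, $\mathfrak M\asymp\varepsilon_*^2$, where $\varepsilon_*$ is the infimum of all $\varepsilon>0$ with*
$$
1+\sum_{k:\ \zeta(1-c_{M,k}/C)\le\varepsilon}\min\Big\{1,\frac{\mathcal Tc_{M,k}\,\varepsilon^2}{\sigma^2}\Big\}\ \ge\ \frac{L\Delta}{\varepsilon^2}.\tag{4}
$$

Under these assumptions, only the number of fully restored clients matters. Intermediate densities and the shapes of $f_2$ and $f_3$ do not. Early biased rounds drop out of (4) and add no penalty.

### 6.2 When small sub-models help

**Corollary 6.2.** *Let $\sigma(l,l')=\sigma_l$ for $l<l'$. For $K$ synchronous rounds with fixed levels,*
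$$
\min\Big\{L\Delta,\ \frac{L\Delta}K+\sqrt{\frac{L\Delta v}{\mathcal TK}}+z^2\Big\}\ \lesssim\ \mathfrak M\ \lesssim\ \frac{L\Delta}K+\sqrt{\frac{L\Delta v}{\mathcal TK}}+\bar z^2 .
$$
*Rule (2) attains the upper bound.*

Allowing local steps changes only the term $L\Delta/K$ of the lower bound, to $L\Delta/(\mathcal TK)$.

For example, take IID data, $C=2^{M-1}$, $r_l=2^{l-M}$, $c_l=2^{M-l}$, and $\sigma_l=2^{-l}\sigma$ for $l<M$. One client holds the full model, and the average density is at most $(1+\log_2C)/C$. Yet $v\le2\sigma^2/C$, so the rate is that of $C$ full-model clients. Earlier bounds cannot use the decay of $\sigma_l$: the noise factor is at least $\sigma^2$ in (1), and it is $C\sigma^2$ in Zhou et al. (2023).

### 6.3 Periodic versus monotone restoration

Let $M=2$ and $r_1=1/D$ for an integer $D\ge2$. A small job takes time $1$ and a full job takes time $D$. Each client runs one job at a time until time $t\ge2D$. Suppose that $\sigma_0=\sigma$, $\sigma_1=0$, and $\zeta(l,l')=\zeta\ge2C\sqrt{L\Delta}$ for $l\ne l'$.

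**Corollary 6.3.** *If every client alternates one full job with $D$ small jobs, then*
$$\mathfrak M\lesssim\frac{DL\Delta}t+\sqrt{\frac{L\Delta\sigma^2}{C\mathcal Tt}}.$$
*If no client's level ever decreases, then*
$$\mathfrak M\gtrsim\min\Big\{L\Delta,\sqrt{\frac{DL\Delta\sigma^2}{C\mathcal Tt}}\Big\}.$$

For $\sigma>0$ and a small target error, every monotone schedule therefore needs $\Omega(D)$ times longer. The periodic schedule has no error floor, although its average density over jobs is below $2/D$.

## 7 Conclusion

We determined the minimax error of MHFL for every schedule and showed that telescoping aggregation attains it. The upper bound uses nested masks, and the optimal weights require the profiles. The lower bound uses high dimension and treats the schedule as fixed in advance. We report no experiments, and the profiles of real networks remain to be measured.

## Appendix A: Upper bounds

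### A.1 Step 1: The descent inequality

For telescoping $a$,
$$\mathbb E\widehat G(a)=\nabla F(W)+\sum_{q,l}a_{q,l}\,b_{i_q}^l(W).$$
For any unit vector $u$, the array $\langle u,b_i^l(W)\rangle$ lies in $\mathcal B$. So the bias has norm at most $B(a)$. The Gram matrix $(\mathbb E\langle n_i^l,n_i^{l'}\rangle)_{l,l'}$ lies in $\mathcal K$, and the samples are independent. So the variance is at most $V(a)$.

Condition on the past and write $\bar G=\mathbb E\widehat G(a^j)$. For $\gamma\le1/L$, smoothness gives
$$
\begin{aligned}
\mathbb EF(W_{j+1})-F(W_j)&\le-\gamma\langle\nabla F(W_j),\bar G\rangle+\tfrac{L\gamma^2}2\big(\|\bar G\|^2+V(a^j)\big)\\
&\le-\tfrac\gamma2\|\nabla F(W_j)\|^2+\tfrac\gamma2B(a^j)^2+\tfrac{L\gamma^2}2V(a^j).
\end{aligned}
$$
Summing over $j$,
$$
\frac1J\sum_j\mathbb E\|\nabla F(W_j)\|^2\le\frac{2\Delta}{\gamma J}+\frac1J\sum_j\mathbb E\big[B(a^j)^2+L\gamma V(a^j)\big].\tag{5}
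$$
Together with $\|\nabla F(W_1)\|^2\le2L\Delta$, the case $\gamma=1/L$ proves the upper bound of Theorem 5.5.

### A.2 Step 2: Level-wise weights and Theorem 5.4

Drop the round index. Put $\alpha_l=1/c_l-1/c_{l-1}\ge0$, where $1/c_0:=0$ and $c_1=C$. Client $i$ has weight
$$a_i=\sum_{l\le l_i}\alpha_l(e_{l_i}-e_{l-1}).$$

*Variance.* Let $s(t)=\sigma_{l-1}$ on $(1/c_{l-1},1/c_l]$, and $s(t)=0$ for $t>1/c_M$. Since $\sigma(l-1,l_i)\le\sigma_{l-1}$,
$$
\mathcal TV(a)\le\sum_i\Big(\sum_{l\le l_i}\alpha_l\sigma_{l-1}\Big)^2=\sum_{l,l'}\alpha_l\alpha_{l'}\sigma_{l-1}\sigma_{l'-1}c_{l\vee l'}\le\iint\frac{s(t)s(t')}{t\vee t'}\,dt\,dt'.
$$
The integral equals $2\int s(t)\big(\frac1t\int_0^ts\big)dt$. Hardy's inequality $\|\frac1t\int_0^ts\|_{L^2}\le2\|s\|_{L^2}$ bounds it by $4\sum_l\alpha_l\sigma_{l-1}^2$. This equals $4v$ by summation by parts.

*Bias.* Let $\beta\in\mathcal B$. The $l=1$ terms contribute
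$$\frac1C\sum_i\beta_{i,l_i}=\frac1C\sum_i(\beta_{i,l_i}-\beta_{i,M})\le z.$$
The other terms contribute at most $\sum_{l\ge2}\alpha_lc_l\zeta_{l-1}=\bar z$. Also $z=\sum_{1\le l<M}(c_l-c_{l+1})\zeta_l/C\le\bar z$. Hence $B(a)\le2\bar z$, and (5) gives the stated bound.

Finally, the levels with $c_l\ge C/2$ contribute at most $2z$ to $\bar z$. If $c_l<C/2$, more than half the clients lie below level $l$, so $\zeta_l\le2z$. These levels contribute at most $2z\sum_l\ln(c_l/c_{l+1})=2z\ln(C/c_M)$. ∎

## Appendix B: The lower bound

Below, $c$ denotes positive universal constants that may change from line to line.

### B.1 Step 1: From large risk to a certificate

Define the stopping map $P_k$ on $\mathbb R^M$ by $(P_k\mu)_l=\mu_{l\wedge k}$. Because profiles are monotone, applying $P_k$ to every $\beta_i$ preserves $\mathcal B$. For the same reason, $\Sigma\mapsto P\Sigma P^\top$ preserves $\mathcal K$ for both $P=P_k$ and $P=\mathrm{Id}-P_k$. Also $P_k^\top e_l=e_{l\wedge k}$, so $P_k^\top$ maps weights to weights.

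An *$\varepsilon$-certificate* for $I$ consists of $\beta\in\mathcal B$, $\boldsymbol\Sigma\in\mathcal K^C$, and $\varphi\in\mathbb R^M$ with $\varphi_M=\|\varphi\|_\infty=\varepsilon$, such that the vectors $\mu_i=\varphi+\beta_i$ satisfy
$$
\Big(\sum_{q\in I}\langle a_q,\mu_{i_q}\rangle\Big)^2\le V_{\boldsymbol\Sigma}(a)\quad\text{for all weights }a\text{ on }I.\tag{6}
$$

**Lemma B.1.** *If $R(I)\ge\varepsilon^2>0$, then $I$ has an $\varepsilon$-certificate.*

*Proof.* The function $B(a)^2+V_{\boldsymbol\Sigma}(a)$ is continuous, convex in $a$, and affine in $\boldsymbol\Sigma$. The set $\mathcal K^C$ is compact and convex. By Sion's minimax theorem, a single $\boldsymbol\Sigma$ makes this function at least $\varepsilon^2$ for all telescoping $a$. If there are no telescoping weights, take any $\boldsymbol\Sigma$.

Consider the subspace of weights with $\sum_qa_{q,l}=0$ for all $l<M$. On it, homogeneity gives
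$$\varepsilon\sum_qa_{q,M}\le B(a)+\sqrt{V_{\boldsymbol\Sigma}(a)}.$$
By Hahn–Banach, the left side extends to a linear functional on all weights with the same bound. Any such extension has the form $\sum_q\langle a_q,\varphi\rangle$ with $\varphi_M=\varepsilon$.

A functional dominated by a sum of two seminorms is a sum of two functionals, one dominated by each. The functionals dominated by $B$ are exactly $a\mapsto-\sum_q\langle a_q,\beta_{i_q}\rangle$ with $\beta\in\mathcal B$, since $\mathcal B$ is compact, convex and symmetric. This gives (6).

It remains to bound $\varphi$. Let $k$ maximize $|\varphi_k|$ and put $\eta=\varepsilon/\varphi_k\in[-1,1]$. Replace $(\varphi,\beta_i,\Sigma_i)$ by $(\eta P_k\varphi,\eta P_k\beta_i,P_k\Sigma_iP_k^\top)$. The new $\varphi$ has $\varphi_M=\|\varphi\|_\infty=\varepsilon$. Applying the old inequality (6) to the weights $P_k^\top a_q$ proves the new one. ∎

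Steps 2–4 prove the following statement.

**Proposition B.2.** *Let $0=T_0<\dots<T_J=\infty$ and $J\varepsilon^2\le L\Delta$. Suppose that each set*
$$I_j^-=\{q:s_q\ge T_{j-1},\ t_q<T_j\}$$
*has an $\varepsilon$-certificate $(\varphi_j,\beta_{ij},\Sigma_{ij})$. Then $\mathfrak M(\mathcal S)\ge c\varepsilon^2$. If $\|\beta_{ij}\|_\infty\le4\varepsilon$ for all $i$ and all $j\ge2$, the same holds with every $F_i$ required to be $L$-smooth.*

### B.2 Step 2: A chain with localized links

Let $x=(x_1,\dots,x_J)\in(\mathbb R^d)^J$, with $d$ chosen in Step 4. Draw $u_j\sim\mathcal N(0,\mathrm{Id}/d)$ independently. Let $\mathcal U$ be the event that $|\|u_j\|^2-1|\le\frac1{16}$ for all $j$. The estimates of Steps 2 and 3 hold uniformly on $\mathcal U$.

Fix two smooth functions.

- The function $\chi$ is nonincreasing, equals $1$ on $(-\infty,\frac18]$, and equals $0$ on $[\frac14,\infty)$.
- The function $\theta$ satisfies $\theta(t)=t$ on $[-1,1]$, $|\theta|\le2$ and $0\le\theta'\le1$, and $\theta''$ is bounded.

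Put $A_1=6+\zeta_0/\varepsilon$, and $A_j=6$ for $j\ge2$. Define
$$
g_j=\chi\big(\|x_j\|^2-2\langle u_j,x_j\rangle+1\big)^2,\qquad g_0=1,\qquad h_j=A_j\,\theta\big(\langle u_j,x_j\rangle/A_j\big),
$$
$$
H(x)=\sum_{j=1}^J\Big[\tfrac12\|x_j\|^2-g_{j-1}(h_j+12)\Big].
$$
Write $\theta_j'=\theta'(\langle u_j,x_j\rangle/A_j)$, so that $\nabla h_j=\theta_j'u_j$.

A point *opens* block $j$ if the argument of $\chi$ in $g_j$ is below $\frac14$. On $\mathcal U$, this forces $\|x_j-u_j\|^2<\frac5{16}$. At a point that does not open block $j$, both $g_j$ and $\nabla g_j$ vanish.

The first two derivatives of $g_j$ and $h_j$ are bounded by $c$, and $\|\nabla g_j\|^2\le cg_j$. Also $|h_j|\le2\|x_j\|$ for all $j$, and $|h_j|\le12$ for $j\ge2$. The Hessian of $H$ is block tridiagonal with bounded blocks, so $H$ is $c$-smooth.

**Lemma B.3.** *If $x$ does not open block $J$, then $\|\nabla H(x)\|\ge\frac14$.*

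*Proof.* Let $j$ be the first index with $g_j<1$. Then $g_{j-1}=1$ and $\|x_j-u_j\|>\frac14$. Moreover,
$$\nabla_{x_j}H=x_j-\theta_j'u_j-(h_{j+1}+12)\nabla g_j,$$
where the last term is absent for $j=J$. The vector $\nabla g_j$ is a nonpositive multiple of $x_j-u_j$.

If $|\langle u_j,x_j\rangle|\le6$, then $\theta_j'=1$, and $\nabla_{x_j}H$ is $x_j-u_j$ times a factor of at least $1$. Otherwise $\|x_j\|>3$ and $\nabla g_j=0$, so $\|\nabla_{x_j}H\|\ge1$. ∎

Clients will weight the links $h_j$ differently. To keep their dissimilarity independent of $J$, we localize the links. Define
$$
p_1=1,\qquad p_j=g_{j-1}\prod_{k\ge j}(1-g_k)\quad(j\ge2),\qquad U_\kappa(x)=\sum_j\kappa_jp_jh_j\quad(\kappa\in\mathbb R^J).
$$

**Lemma B.4.** *At every $x$, we have $\sum_{j\ge2}p_j\le1$ and*
$$|U_\kappa|\le cA_1\|\kappa\|_\infty,\qquad\|\nabla U_\kappa\|\le c\|\kappa\|_\infty,\qquad\|\nabla^2U_\kappa\|\le c\Big(\frac{|\kappa_1|}{A_1}+\max_{j\ge2}|\kappa_j|\Big).$$

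*Proof.* The term $j=1$ satisfies these bounds directly. Let $\Psi$ be the sum of the other terms, and normalize so that $|\kappa_j|\le1$.

Toss independent coins with head probabilities $g_1,\dots,g_J$. For $j\ge2$, $p_j$ is the probability that the last head is at $j-1$. Hence $\sum_{j\ge2}p_j\le1$ and $|\Psi|\le12$.

Put $Q_k=\prod_{n>k}(1-g_n)$. For $k<k'$, let $Q_{kk'}$ be the same product without the factor $n=k'$. Considering the last head, and then the last two heads, gives
$$
\sum_kg_kQ_k\le1,\qquad\sum_{k<k'}g_kg_{k'}Q_{kk'}\le1.\tag{7}
$$

View $\Psi$ as a function of the variables $g_k$ and $h_j$. It is affine in each $g_k$ and linear in $h$. Changing coin $k$ matters only when all later coins are tails. Therefore
$$|\partial_{g_k}\Psi|\le24Q_k,\qquad|\partial_{g_k}\partial_{g_{k'}}\Psi|\le24Q_{kk'},\qquad|\partial_{h_j}\Psi|\le p_j.$$
The mixed derivative $|\partial_{h_j}\partial_{g_k}\Psi|$ is zero for $k<j-1$, at most $1$ for $k=j-1$, and at most $g_{j-1}Q_{j-1,k}$ for $k\ge j$.

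By $\|\nabla g_k\|^2\le cg_k$ and (7),
$$\|\nabla\Psi\|^2\le c\sum_k(g_kQ_k^2+p_k^2)\le c.$$
In the Hessian, the terms involving first partial derivatives of $\Psi$ form a bounded block diagonal. The mixed terms with $k=j-1$ form two bounded block off-diagonals. The remaining terms have squared Frobenius norm at most $c\sum_{k<k'}g_kg_{k'}Q_{kk'}^2\le c$. ∎

### B.3 Step 3: Making the losses depend on density

Choose $N$ so that $\lfloor r_lN\rfloor-Jd>r_{l-1}N$ for all $l\ge1$. Write $w=(x,y)$, and let $m_l$ retain the first $\lfloor r_lN\rfloor$ coordinates. For $l\ge1$, this mask retains all of $x$ and a set $Y_l$ of more than $r_{l-1}N$ coordinates of $y$.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[\frac12,\infty)$. For a large $\Lambda$, set
$$
S_l(y)=\prod_{n\in Y_l}\psi(y_n/\Lambda),\qquad S_{M+1}=0,\qquad\pi_l=S_l-S_{l+1},\qquad y^*=\Lambda\mathbf 1.
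$$
Then $\pi_l\ge0$ and $\sum_l\pi_l\le1$. For any sequence $\mu=(\mu_1,\dots,\mu_M)$, write $\mu(y)=\sum_l\pi_l(y)\mu_l$. Three facts follow from the definitions.

- **(S1)** If $w$ has at most $r_kN$ nonzero entries, then $\pi_l(y)=0$ for $l>k$.
- **(S2)** Masking by $m_k$ turns $\mu(y)$ into $\sum_l\pi_l(y)\mu_{l\wedge k}$.
- **(S3)** On the ball $\|y-y^*\|<\Lambda/2$, we have $\mu(y)=\mu_M$.

With $\mu_{ij}=\varphi_j+\beta_{ij}$, define the unscaled losses
$$
\Phi_i(x,y)=\varepsilon H(x)+\frac\varepsilon2\|y-y^*\|^2-\sum_j\big(\mu_{ij}(y)-\varepsilon\big)p_jh_j .
$$
Their average $\Phi$ is the same expression with $\varphi_j$ in place of $\mu_{ij}$. The initial point is $(0,y^*)$.

A sample of client $i$ consists of $J$ independent centered Gaussian arrays $\xi_j=(\xi_{j,1},\dots,\xi_{j,M})\in(\mathbb R^d)^M$, with covariance $\Sigma_{ij}\otimes\mathrm{Id}/d$. The stochastic gradient is $\nabla\Phi_i$ with the vector $-p_j\theta_j'\,\xi_j(y)$ added to block $x_j$, for each $j$.

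The first two derivatives of $\pi_l$ tend to zero uniformly as $\Lambda\to\infty$, while $U_\kappa$ and $\nabla U_\kappa$ are bounded. So one large $\Lambda$, independent of $u\in\mathcal U$, gives all of the following properties.

*Smoothness.* Since $|\varphi_j(y)-\varepsilon|\le2\varepsilon$, Lemma B.4 shows that $\Phi$ is $c\varepsilon$-smooth. Under the additional hypothesis of Proposition B.2, each $\Phi_i$ is also $c\varepsilon$-smooth. Indeed, $|\mu_{ij}(y)-\varepsilon|\le6\varepsilon$ for $j\ge2$, and $|\mu_{i1}(y)-\varepsilon|\le2\varepsilon+\zeta_0\le\varepsilon A_1$.

*Initial gap.* We have $\Phi(0,y^*)\le0$ and
$$\Phi\ge\varepsilon\sum_j\big(\tfrac12\|x_j\|^2-6\|x_j\|-12\big)\ge-30\varepsilon J.$$

*Bias.* By (S2), $b_i^{k'}-b_i^k$ is the gradient of $-\sum_l\pi_l(y)U_{\kappa^l}(x)$, where
$$\kappa_j^l=\beta_{ij,l\wedge k'}-\beta_{ij,l\wedge k}.$$
Monotonicity of the profile gives $\|\kappa^l\|_\infty\le\zeta(k,k')$. By Lemma B.4, $\|b_i^{k'}-b_i^k\|\le c\,\zeta(k,k')$.

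*Noise.* Block $j$ of $n_i^{k'}-n_i^k$ equals $-p_j\theta_j'\sum_l\pi_l(\xi_{j,l\wedge k'}-\xi_{j,l\wedge k})$. Its root mean square norm is at most $p_j\sigma(k,k')$. Since $\sum_jp_j^2\le2$, we get $\mathbb E\|n_i^{k'}-n_i^k\|^2\le2\sigma(k,k')^2$.

*Gradient.* If $x$ does not open block $J$, then $\|\nabla\Phi(x,y)\|\ge\varepsilon/4$. On the ball in (S3), this is Lemma B.3. Outside it, the quadratic term in $y$ has gradient at least $\varepsilon\Lambda/2$, which dominates the other $y$-derivatives.

Now set $\lambda=\varepsilon/L$ and $F_i(w)=(\lambda/c_0)\Phi_i(w/\lambda)$, and scale the stochastic gradients and the initial point accordingly. Scaling commutes with masking. For a large universal $c_0$, Assumptions 5.1–5.3 hold; in particular, the gap is at most $J\varepsilon^2/L\le\Delta$. Under the additional hypothesis, every $F_i$ is $L$-smooth. The gradient lower bound becomes $\varepsilon/(4c_0)$.

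### B.4 Step 4: No algorithm opens a block early

We work in unscaled variables. We also give the algorithm the entire stochastic gradient at each masked query point, which can only help it.

A *violation for block $j$* occurs when a masked query point of a job with $s_q<T_j$ opens block $j$. We also count it as a violation for block $J$ if the output opens that block. Order the queries by start time, with the output last.

**Answers before the first violation.** Fix $j$, and consider a job of client $i$ with $t_q<T_j$ that commits no violation. Its query points open no block $k\ge j$. To first order at these points, $p_j=g_{j-1}$, and the only part of $\Phi_i$ that depends on $u_j$ is $-g_{j-1}\mu_{ij}(y)h_j$. There are two cases.

- If $s_q<T_{j-1}$, then block $j-1$ is not opened either. The answer depends on neither $u_j$ nor $\xi_j$.
- Otherwise $q\in I_j^-$. By (S1), the part of block $x_j$ of the answer that depends on $(u_j,\xi_j)$ is
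$$-g_{j-1}\theta_j'\sum_{l\le l_q}\pi_l(y)\,O_{q,\tau,l},\qquad O_{q,\tau,l}=\mu_{ij,l}\,u_j+\xi^{q,\tau}_{j,l}.$$
Apart from these vectors, the answer depends on $u_j$ only through $\langle u_j,x_j\rangle$.

**A simulation.** Give a simulator the algorithm's seed, all $u_k$ and all noise arrays with $k\ne j$, and all $O_{q,\tau,l}$ with $q\in I_j^-$ and $l\le l_q$. Let it also request one inner product with $u_j$ per query.

The simulator answers the jobs with $t_q<T_j$ by the formulas above, as if no violation had occurred. This determines the queries of all jobs with $s_q<T_j$, and the output if $j=J$. The simulation agrees with the true run up to and including the point that causes the first violation. So if $\mathcal U$ holds and the first violation is for block $j$, some simulated point has $\|x_j-u_j\|^2<\frac5{16}$.

**The posterior.** Given the simulator's initial data, $u_j$ is Gaussian with covariance $(\nu/d)\,\mathrm{Id}$. Here $\nu$ is the least mean squared error of a linear estimate of one coordinate of $\sqrt d\,u_j$. By convexity, this estimate can treat the $\mathcal T$ samples of each job equally. Hence (6) gives
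$$
\nu=\min_a\Big[\Big(1-\sum_q\langle a_q,\mu_{i_qj}\rangle\Big)^2+V_{\boldsymbol\Sigma_j}(a)\Big]\ge\min_{t\in\mathbb R}\big[(1-t)^2+t^2\big]=\frac12 .
$$

There are at most $n_0=M|\mathcal S|+1$ simulated points. Each inner product conditions a Gaussian on one linear functional, chosen from what is already known. The posterior therefore always has covariance $(\nu/d)\Pi$, where $\Pi$ is an orthogonal projection of rank at least $d-n_0$.

By Anderson's inequality, a Gaussian gives a ball of fixed radius the most mass when the ball is centered at its mean. So each simulated point satisfies $\|x_j-u_j\|^2<\frac5{16}$ with probability at most $\mathbb P(\chi^2_{d-n_0}<5d/8)$. Consequently
$$
\mathbb P(\mathcal U^c\text{ or a violation})\le\mathbb P(\mathcal U^c)+Jn_0\,\mathbb P\big(\chi^2_{d-n_0}<5d/8\big).
$$
The right side tends to zero as $d\to\infty$. Choose $d$ to make it at most $\frac12$, and then choose $N$ and $\Lambda$ as in Step 3.

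For every algorithm, some fixed $u\in\mathcal U$ has no violation with probability at least $\frac12$. On that instance, $\mathbb E\|\nabla F(\widehat W)\|^2\ge\varepsilon^2/(32c_0^2)$. This proves Proposition B.2. ∎

### B.5 Step 5: Choosing the windows

We have $\mathcal E>0$, since a window of finite risk contains at least one job. Start at $T_0=0$. Let $T_j$ be the first time at which the jobs contained in $[T_{j-1},T_j]$ have risk at most $\mathcal E/2$. Suppose this produces $n$ finite times $T_1,\dots,T_n$. Set $J=n+1$ and $T_J=\infty$.

By construction, $R(I_j^-)>\mathcal E/2$ for every $j$. If $n\ge1$, then (3) gives $\mathcal E\le L\Delta/n+\mathcal E/2$. So in all cases
$$n\mathcal E\le2L\Delta.\tag{8}$$
With $\varepsilon^2=\mathcal E/3$, we get $J\varepsilon^2\le L\Delta$. Lemma B.1 and Proposition B.2 give $\mathfrak M\ge c\,\mathcal E$.

### B.6 Step 6: Smooth client losses for restoration schedules

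We need one explicit construction. Given levels $l_i\in\{0,\dots,M\}$, define
$$
\mu^\circ_{i,l}=\tfrac12\zeta(l_i,l\vee l_i),\qquad\varphi^\circ=\frac1C\sum_i\mu_i^\circ,\qquad\beta_i^\circ=\mu_i^\circ-\varphi^\circ.\tag{9}
$$
The triangle inequality and monotonicity give $|\mu^\circ_{i,l}-\mu^\circ_{i,l'}|\le\zeta(l,l')/2$, so $\beta^\circ\in\mathcal B$. Moreover, $\mu_i^\circ$ vanishes at all levels $l\le l_i$, and
$$\varphi^\circ_M=\|\varphi^\circ\|_\infty=\frac1{2C}\sum_i\zeta_{l_i}.$$

**Lemma B.5.** *Let $I$ consist of $n$ consecutive rounds of a restoration schedule, starting with round $k$. There is a profile $\zeta'\le\zeta$ with $\zeta'(0,M)\le2z_k$ whose risk $R'$ satisfies $R(I)\le8z_k^2+16R'(I)$.*

*Proof.* Write $l_i=l_{i,k}$, and let $l_*$ be a median of these levels. Put $\zeta'(l,l')=\zeta(l\vee l_*,l'\vee l_*)$. At least half the clients have $l_i\le l_*$, so $\zeta'(0,M)=\zeta_{l_*}\le2z_k$.

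Let $a$ attain $R'(I)=B'(a)^2+V(a)$, where $B'$ is the bias bound for $\zeta'$. The vector $s=(\sigma(0,l))_l$ has $ss^\top\in\mathcal K$ and $\sum_q\langle a_q,s\rangle=\sigma_0$. By Cauchy–Schwarz, $V(a)\ge\sigma_0^2/(nC\mathcal T)$.

The weights $a''_q=(\mathrm{Id}-P_{l_*})^\top a_q$ sum to $e_M-e_{l_*}$. The map $\mathrm{Id}-P_{l_*}$ sends $\mathcal B$ into the corresponding set for $\zeta'$, so $B(a'')\le B'(a)$. By Step 1, $V(a'')\le V(a)$.

Let $\mathcal P=\{i:l_i\ge l_*\}$, so that $|\mathcal P|\ge C/2$. Give each job of client $i$ the weight
$$
a'_q=\frac1{nC}\Big[e_{l_i\wedge l_*}+\frac{\mathbf 1\{i\in\mathcal P\}}{|\mathcal P|}\sum_{i'}\big(e_{l_*}-e_{l_{i'}\wedge l_*}\big)\Big].
$$
These are valid weights because levels never decrease, and they sum to $e_{l_*}$. Each of the two terms contributes at most $z_k$ to $B(a')$; for the first, subtract $\frac1C\sum_i\beta_{i,l_*}=0$. Also $(a_q'^\top\Sigma a'_q)^{1/2}\le3\sigma_0/(nC)$ for $\Sigma\in\mathcal K$, so $V(a')\le9V(a)$.

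The weights $a'+a''$ are telescoping. Hence
$$R(I)\le\big(2z_k+B'(a)\big)^2+16V(a)\le8z_k^2+16R'(I).\qquad∎$$

Now take $\varepsilon^2=\mathcal E/96$. The sequence $z_k$ is nonincreasing. Let $k_0$ be the number of rounds with $z_k>2\varepsilon$, and put $T_1=k_0+1$. Then $I_1^-$ consists of exactly those rounds.

If $k_0=0$, this set is empty and has a certificate trivially. Otherwise use (9) with $l_i=l_{i,k_0}$, multiply by $2\varepsilon/z_{k_0}<1$, and take $\boldsymbol\Sigma=0$. This is an $\varepsilon$-certificate, because the left side of (6) is zero.

From $T_1$ onward, choose the times as in Step 5. If this yields $n$ further finite times, then (8) holds and $J=n+2$, so $J\varepsilon^2\le L\Delta$. For $j\ge2$, we have $R(I_j^-)>48\varepsilon^2$. If $I_j^-$ is empty, use a certificate with $\beta=0$. Otherwise its first round has $z_k\le2\varepsilon$, and Lemma B.5 gives $R'(I_j^-)>\varepsilon^2$. Lemma B.1, applied to $\zeta'$, gives a certificate with $\|\beta_{ij}\|_\infty\le4\varepsilon$. Since $\zeta'\le\zeta$, it is also a certificate for $\zeta$.

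The second part of Proposition B.2 completes the proof of Theorem 5.5. ∎

## Appendix C: Proofs of the corollaries

**Lemma C.1.** *Suppose $\sigma(l,l')^2\ge\sigma_l^2-\sigma_{l'}^2$ for $l<l'$. Let $l_i$ be the highest level of client $i$ in $I$, or $0$ if it has no job there. If $I$ contains a full job, then*
$$
R(I)\ge\Big(\frac1{2C}\sum_i\zeta_{l_i}\Big)^2+\frac1{\mathcal T}\sum_{l=1}^M\frac{\sigma_{l-1}^2-\sigma_l^2}{|\{q\in I:l_q\ge l\}|}.
$$
*Otherwise $R(I)=\infty$.*

*Proof.* Telescoping weights require a full job. Let $a$ be telescoping. Testing $B(a)$ against $-\beta^\circ$ from (9) gives $B(a)\ge\varphi_M^\circ$.

Let $\Sigma$ be the covariance of a walk with independent increments of variance $\sigma_{l-1}^2-\sigma_l^2$. It lies in $\mathcal K$ by hypothesis. With $\bar a_{q,l}=\sum_{l'\ge l}a_{q,l'}$,
$$\mathcal TV(a)\ge\sum_l(\sigma_{l-1}^2-\sigma_l^2)\sum_q\bar a_{q,l}^2.$$
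For each $l$, the numbers $\bar a_{q,l}$ sum to $1$ and vanish when $l_q<l$. Cauchy–Schwarz finishes the proof. ∎

The hypothesis of Lemma C.1 holds in all three corollaries.

**Proof of Corollary 6.1.** Here $z_k=\zeta(1-c_{M,k}/C)$. For a window $I$ of rounds $k,\dots,k'$ containing $n_I$ full jobs,
$$
\frac{z_{k'}^2}4+\frac{\sigma^2}{\mathcal Tn_I}\le R(I)\le4z_k^2+\frac{\sigma^2}{\mathcal Tn_I}.
$$
The left inequality is Lemma C.1. For the right one, average the full jobs uniformly. In round $k$, split the weight $1/c_{M,k}$ as $1/C+(1/c_{M,k}-1/C)$. Each part has bias at most $z_k$, the first because $\sum_i\beta_{i,M}=0$. The same bound holds in later rounds.

Write $S(\varepsilon)$ for the sum in (4), and suppose (4) holds. If $S<2$, then $\mathcal E\le L\Delta\le3\varepsilon^2$. Otherwise, cut the rounds with $z_k\le\varepsilon$ greedily into windows whose contribution to $S$ lies in $[1,2)$. There are at least $(S-1)/2\ge(S+1)/6$ such windows, each of risk at most $5\varepsilon^2$. Hence $\mathcal E\le11\varepsilon^2$.

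Conversely, let $\varepsilon^2=8\mathcal E$. If $\mathcal E=L\Delta$, then (4) holds. Otherwise the minimum in (3) uses $J\ge L\Delta/\mathcal E$ windows, and at least $J/2$ of them have risk at most $2\mathcal E$. Each of these ends in a round with $z_k\le\varepsilon$ and has $\mathcal Tn_I\varepsilon^2\ge\sigma^2$. All but the first therefore contribute at least $1$ to $S(\varepsilon)$. So $1+S\ge J/2$, and (4) holds.

Thus $\mathcal E\asymp\varepsilon_*^2$, and Theorem 5.5 applies. ∎

**Proof of Corollary 6.2.** The upper bound is Theorem 5.4 with $\gamma=\min\{1/L,\sqrt{\Delta\mathcal T/(LvK)}\}$.

By Lemma C.1, a window of $n$ rounds has risk at least $z^2/4+v/(n\mathcal T)$. For $J\le K$ nonempty windows, $\sum_j1/n_j\ge J^2/K$. So the ratio in (3) is at least
$$
\frac{L\Delta}J+\frac{z^2}4+\frac{vJ}{\mathcal TK}\ \gtrsim\ \frac{L\Delta}K+z^2+\sqrt{\frac{L\Delta v}{\mathcal TK}}.
$$
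Theorem 5.5 gives the lower bound. ∎

**Proof of Corollary 6.3.** For the periodic schedule, use $\lfloor t/(2D)\rfloor$ windows of length $2D$. Give each full job the weight $(e_2-e_1)/C$ and each small job the weight $e_1/(CD)$. Every client has total weight $e_2/C$, so $B=0$. Also $V\le\sigma^2/(CD\mathcal T)$. Optimizing $\gamma$ in (5) gives the first bound.

Now take a monotone schedule and any choice of windows. By Lemma C.1, a window in which some client has no full job has risk at least $\zeta^2/(4C^2)\ge L\Delta$. If all windows are of this kind, the ratio in (3) is at least $L\Delta$.

Otherwise, suppose there are $n+1$ other windows. By monotonicity, the last $n$ of them contain only full jobs, and there are at most $Ct/D$ full jobs in total. By Lemma C.1 and Cauchy–Schwarz, their risks sum to at least $n^2X$, where $X=D\sigma^2/(C\mathcal Tt)$. The ratio in (3) is therefore at least
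$$
\min\Big\{L\Delta,\ \frac{L\Delta+n^2X}{n+1}\Big\}\ge\min\big\{L\Delta,\sqrt{L\Delta X}\big\}.
$$
Theorem 5.5 gives the second bound. ∎
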